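# Excitation-independent error bounds for the model identified from one step response by exponentially weighted regressor extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the memory regressor extension (MRE) scheme with the weight $e^{-\beta t}$ when 1) the input is a single step, 2) the plant order may exceed the model order $n$, and 3) the output carries an arbitrary bounded disturbance. The model has a direct feedthrough term. Its quality is measured by the $e^{-\beta t}$-weighted $L_2$ error of the step response of the limit model. For every relaxation plant, of finite or infinite order, this error is proved to be at most $(\sqrt{2q}+\sqrt{\bar w})^2$. Here $\bar w$ is the disturbance level, and $q$ is the integral, over the plant modes, of the *square* of the Blaschke product of the regressor filter. The bound contains neither the excitation degree nor any constant depending on $n$. With a plant-dependent factor in $q$, it extends to a class that includes all stable finite-order plants with simple poles. The coefficient one of $\bar w$ cannot be improved by any identifier. For relaxation plants with rates in a given interval or half-line and a suitable filter, the disturbance-free error is within a factor $O(n^{5/2})$ of the best worst-case error of models of order $n$.

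## Introduction

Process units are often identified from a single transient. Such data are not persistently exciting, so the classical convergence theorems [2] do not apply. Regressor extension [3] with an integrating filter [4] needs only initial excitation (IE). Glushchenko, Petrov and Lastochkin [1] put the weight $e^{-\beta t}$ into this filter to stop the drift of the estimates, and bounded the parameter error under disturbances.

That bound has two limitations. First, the plant must have the assumed order, whereas heating and diffusion processes have infinitely many modes. Second, the bound grows without limit as the excitation degree tends to zero, which happens as soon as two modes are close or one is weak. This raises the following question. *How good is the model to which the scheme converges, if the order is wrong and the parameters are practically unidentifiable?*

There are reasons to expect a poor answer. The scheme minimizes an equation error, and the disturbance enters its regressor. Equation-error models can be biased and unstable [6]. The analysis of order mismatch in [5] assumes that the neglected modes are fast and weakly observable.

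The closest positive results are the following.

- Mullis and Roberts [7] proved stability and moment matching for the equation-error fit of a discrete impulse response. Its interpretation as a projection was developed in [8].
- Regalia and Mboup [9] bounded the error by a Hankel singular value of the plant. Their bound concerns stationary points of the Steiglitz–McBride iteration, in which the filter is repeatedly replaced, under white input and white noise.
- Models with fixed poles are robust, and the optimal choice of the poles is studied in [10]. Their bias is governed by the *first* power of a Blaschke product.
- The *second* power is attained by rational interpolants of Markov functions. Explicit bounds are given by Beckermann, Bisch and Luce [11], who also review the earlier work of Gonchar, Ganelius and Braess. These bounds need exact function values, and [11] reports that rounding errors can already spoil the computed interpolants.

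This paper shows that the scheme of [1] has both the second power and the optimal disturbance gain. It uses one linear least-squares fit, with a fixed filter and no constraints or regularization. To our knowledge, no such bound was known for an equation-error estimator.

Theorem 1 carries the argument of [7, 8] over to the present setting and serves as a baseline. Theorem 2 is the main result. Theorem 3 shows that it is nearly optimal. The approximation rates in Theorem 3 are classical; what is new is that this estimator attains them from corrupted data.

## Problem statement

A stable linear time-invariant plant is driven by $u(t)=1$, $t\ge0$. The measured output is

$$y(t)=y_0(t)+w(t), \tag{1}$$

where $y_0$ is the bounded step response and $w$ is any bounded measurable function. The response to a nonzero initial state is included in $w$.

Fix a model order $n\ge1$ and a real monic Hurwitz polynomial $\Lambda$ of degree $n$. The model is $Z(s)/R(s)$, where $R$ is monic of degree $n$ and $\deg Z\le n$. This is the case $m=n$ of [1]. Let $\theta\in\mathbb R^{2n+1}$ collect the coefficients of $Z$ and $R-\Lambda$. With all filters started at zero,

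$$\omega=\Big[\tfrac{s^n}{\Lambda}u,\dots,\tfrac1\Lambda u,\,-\tfrac{s^{n-1}}{\Lambda}y,\dots,-\tfrac1\Lambda y\Big]^T,\qquad y-\theta^T\omega=\frac R\Lambda\,y-\frac Z\Lambda\,u. \tag{2}$$

For a memory factor $\beta>0$ and a forgetting factor $\lambda>0$, the scheme of [1] is

$$\Omega=\int_0^te^{-\beta\tau}\omega\omega^Td\tau,\qquad \Upsilon=\int_0^te^{-\beta\tau}\omega y\,d\tau, \tag{3}$$

$$\dot{\hat\theta}=-\Gamma\Omega(\Omega\hat\theta-\Upsilon),\qquad \dot\Gamma=\lambda\Gamma-\Gamma\Omega^2\Gamma,\quad \Gamma(0)>0. \tag{4}$$

Errors are measured in the norm defined by the same weight:

$$\|f\|_\beta^2=\beta\int_0^\infty e^{-\beta t}f(t)^2dt,\qquad\text{so that}\quad \|f\|_\beta\le\sup|f|. \tag{5}$$

*Definition 1*: A *limit model* is a model whose parameter vector $\theta_\infty$ minimizes $\|y-\theta^T\omega\|_\beta$. Its step response is denoted by $\hat y$.

*Remark 1*: Under IE, that is, if $\Omega(T)>0$ for some $T$, the vector $\theta_\infty$ is unique and $\hat\theta\to\theta_\infty$ exponentially. Indeed,

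$$\frac d{dt}\big[\Gamma^{-1}(\hat\theta-\theta_\infty)\big]=-\lambda\Gamma^{-1}(\hat\theta-\theta_\infty)+\Omega(\Upsilon-\Omega\theta_\infty).$$

The last term is $O(e^{-\beta t})$, and $\Gamma^{-1}\to\Omega(\infty)^2/\lambda>0$. IE is not used anywhere else: the theorems hold for every minimizer.

*Definition 2*: A plant is *modal* if

$$y_0(t)=d_0+\int(1-e^{-xt})\,d\sigma(x), \tag{6}$$

where $d_0\in\mathbb R$ and $\sigma$ is a finite, conjugate-symmetric complex measure on $\operatorname{Re}x>0$. It is a *relaxation plant* [12] if $\sigma$ is a nonnegative measure on $(0,\infty)$.

RC networks and heat conduction with a collocated sensor and actuator are typical relaxation plants. In other plants the modes can cancel one another. The next quantity measures this effect.

*Definition 3*: Call a Borel function $\vartheta$ *admissible* if $|\vartheta|=1$, $\vartheta(\bar x)=\overline{\vartheta(x)}$, and $\vartheta$ equals the sign of $\sigma$ at real $x$. The *cancellation index* $M$ of a modal plant is the infimum of the numbers $M'$ with the following property. For every admissible $\vartheta$ there is a function $c$, analytic in $\operatorname{Re}x>-\beta/2$, such that

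$$|c|\le M'\ \text{ in this half-plane},\qquad \operatorname{Re}(\vartheta c)\ge1\quad |\sigma|\text{-almost everywhere}. \tag{7}$$

*Remark 2*: The index does not depend on $n$, $\Lambda$ or $w$. For a relaxation plant, $c\equiv1$ gives $M\le1$.

More generally, $M<\infty$ if there are finitely many non-real modes and, on the real axis, $\sigma$ changes sign only at finitely many points $\tau_i>0$ outside its support. To see this, let $c_0=\pm\prod_i\frac{x-\tau_i}{x+\tau_i+\beta}$ have the sign of $\sigma$ on the real support, where $|c_0|\ge1/K$ for some $K$. Take $c=c_0(K+f^2)$, with a real interpolation polynomial $f$ in $1/(x+\beta)$ chosen so that $c=\bar\vartheta$ at the non-real modes. This function is bounded uniformly in $\vartheta$.

Thus $M<\infty$ for every stable finite-order plant with simple poles. The same holds for a relaxation plant in series with finitely many lags whose rates are distinct and lie outside the support of $\sigma$.

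The aim is to bound $\|\hat y-y_0\|_\beta$ without using the excitation degree or the plant order, and to find out how far the bound can be improved.

## Main results

The filter enters the bounds through the function

$$B(x)=\frac{\Lambda(-x)}{\Lambda(x+\beta)}. \tag{8}$$

It is a Blaschke product for the half-plane $\operatorname{Re}x>-\beta/2$, so $|B|<1$ there. Let $U$ be the space of step responses of the fixed-pole models $Z/\Lambda$, $\deg Z\le n$.

*Theorem 1.* For every bounded $y$, every limit model has the following properties:

1) its poles satisfy $\operatorname{Re}s\le\beta/2$, and $\|\hat y-f\|_\beta\le\|y-f\|_\beta$ for all $f\in U$;

2) its error satisfies

$$\|\hat y-y_0\|_\beta\le2\min_{f\in U}\|y_0-f\|_\beta+\|w\|_\beta. \tag{9}$$

For real $x>0$, the distance from $1-e^{-xt}$ to $U$ equals $v(x)|B(x)|$, where

$$v(x)=\frac{x}{x+\beta}\sqrt{\frac{\beta}{2x+\beta}}<1. \tag{10}$$

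So (9) contains the first power of $B$, and it gives no credit for the estimated poles. The next theorem shows that they are placed well enough to square this factor, even when the disturbance makes them individually meaningless.

*Theorem 2.* Let the plant be modal with $M<\infty$. For all $n$, $\Lambda$ and bounded $w$, every limit model satisfies

$$\|\hat y-y_0\|_\beta\le\Big(\sqrt{2q}+\sqrt{\|w\|_\beta}\Big)^2,\qquad q=M\int|B(x)|^2\Big(\frac{|x|}{\operatorname{Re}x}\Big)^2d|\sigma|(x). \tag{11}$$

In particular, for every relaxation plant one can take $q=\int B^2d\sigma$, and

$$\|\hat y-y_0\|_\beta\le4\int B(x)^2d\sigma(x)+2\|w\|_\beta. \tag{12}$$

The difficulty is that the output error is the equation error multiplied by $\Lambda/R$, and $R$ can depend violently on $w$. The proof avoids estimating $R$. It uses the normal equations to express $\Lambda/R$ through a positive real function, the transform of the autocorrelation of the residual. Harnack's inequality then controls this function at the plant modes.

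To discuss optimality, let $S$ be either $[x_-,x_+]$ with $0<x_-<x_+$, or $(0,\infty)$. Let $\mathcal P$ be the class of relaxation plants with arbitrary $d_0$ and with $\sigma$ of mass at most one, concentrated on $S$. Put

$$\delta(\Lambda)=\sup_{x\in S}v(x)B(x)^2,\qquad \delta_n=\inf_\Lambda\delta(\Lambda), \tag{13}$$

where the infimum is over the filters of degree $n$ with real negative roots.

*Theorem 3.* The following statements hold for the class $\mathcal P$.

1) For every plant in $\mathcal P$, every $\Lambda$ and every bounded $w$, inequality (11) also holds with

$$q=3\,\delta(\Lambda)\sqrt{1+\ln(1/\delta(\Lambda))}. \tag{14}$$

2) There is a plant in $\mathcal P$ whose step response is at distance at least $\delta_n/(\sqrt2\,(n+1)^2)$, in the norm (5), from that of every proper model of order at most $n$. Also, if all disturbances $|w|\le\bar w$ are allowed, every identifier has worst-case error at least $\bar w$ on $\mathcal P$.

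3) If $S=[x_-,x_+]$ and $\varrho=(2x_++\beta)/(2x_-+\beta)$, then

$$\big(\min_Sv\big)\,e^{-\pi^2n/\ln\varrho}\le\delta_n\le4e^{-\pi^2n/\ln(4\varrho)}. \tag{15}$$

If $S=(0,\infty)$, then, with an absolute constant $C$,

$$e^{-\pi\sqrt{n+1}}\le\delta_n\le Ce^{-\pi\sqrt n}. \tag{16}$$

The proofs of all three theorems are given in the Appendix.

*Remark 3*: In both cases $\ln(1/\delta_n)=O(n)$. So, if $\delta(\Lambda)\le2\delta_n$, the term (14) exceeds the first lower bound of part 2 by a factor $O(n^{5/2})$ at most. By (16), one filter, depending only on $n$ and $\beta$, gives an error of at most $O(n^{1/4}e^{-\pi\sqrt n})+2\|w\|_\beta$ for all relaxation plants with $\sigma$ of mass at most one.

*Remark 4*: On this last class, models with $n$ fixed real stable poles have worst-case error at least $e^{-\pi\sqrt{(n+1)/2}}$ (see the Appendix). They need about twice the order for the same accuracy. The saving is in the model order, since the limit model has $2n+1$ parameters.

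## On practical implementation

The guarantees concern the limit model, but they can be obtained from a finite record. After a time $T$, replace $y$ by a constant $\bar y$. The remaining parts of the integrals (3) are then generated by a known autonomous linear system and are found at once from a Lyapunov equation. The replacement is one more bounded disturbance. So the theorems apply with $\|w\|_\beta$ increased by at most $e^{-\beta T/2}\sup_{t>T}|\bar y-y_0(t)|$.

The model also predicts other step-like schedules. If the input has jumps $u_i$ at times $t_i\ge0$, then, by linearity, the norm of the prediction error is at most $\|\hat y-y_0\|_\beta\sum_i|u_i|e^{-\beta t_i/2}$.

The norm (5) sees a horizon of order $1/\beta$, and the theorems do not exclude poles with $0\le\operatorname{Re}s\le\beta/2$. So $1/\beta$ should cover the horizon on which the model will be used.

## Examples

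The examples are analytical; no simulation is used.

**Size of the bound.** Consider a relaxation plant of any order with $\sigma$ of unit mass on $[1,100]$. Let $\beta=1$, $n=8$ and $|w|\le10^{-4}$. The Zolotarev filter (A.13) gives $B^2\le3\cdot10^{-6}$ on $[1,100]$. Then (9) bounds the error by $1.2\cdot10^{-3}$, and (11) bounds it by $1.6\cdot10^{-4}$, however small the excitation degree is.

**The factor $M$ is needed.** Let $n=1$, $\Lambda=s+1$, and let $\sigma$ have masses $\pm\frac12$ at $1\pm\eta$, with $\eta\to0$. Then $\int B^2d|\sigma|=O(\eta^2)$ and $M=O(1/\eta)$. On the other hand, $y_0/\eta\to te^{-t}$, which is at a positive distance from the closed set of first-order step responses. So every first-order model has an error at least of order $\eta$. The linear dependence on $M$ in (11) is therefore sharp in order.

**The feedthrough term is needed.** Let $n=1$, restrict $Z$ to a constant, and let $y_0=0$. Put $\phi=u/\Lambda$. Choose a smooth bump $\zeta\ge0$, $\zeta\not\equiv0$, supported inside an initial interval on which $\dot\phi>\beta\phi/2$, and take $w=\Lambda\zeta$. Let $\Pi$ be the projection orthogonal to $\phi$. The normal equations and integration by parts show that the estimated pole $s_1$ satisfies

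$$s_1-\frac\beta2=\frac{\langle\zeta,\dot\phi-\beta\phi/2\rangle_\beta\,\langle\zeta,\phi\rangle_\beta}{\|\phi\|_\beta^2\,\|\Pi\zeta\|_\beta^2}>0.$$

The estimated numerator is nonzero, since otherwise the normal equations would give $s_1=\beta/2$. Hence $\|\hat y\|_\beta=\infty$, although $w$ can be scaled to be arbitrarily small. The theorems thus fail for strictly proper models, even when the plant is strictly proper.

## Conclusion

Under a step input, the exponentially weighted MRE scheme with a feedthrough term returns a model whose discounted step-response error is bounded independently of the excitation degree. For modal plants with a finite cancellation index, the undermodeling error is quadratic in the Blaschke product of the filter, and the disturbance gain tends to one as that error vanishes. For the relaxation classes considered, a suitable fixed filter makes the scheme minimax up to a polynomial factor in $n$.

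The transient estimates $\hat\theta(t)$, identification from other inputs, and closed-loop use of the model are not covered.

## References

1. A. Glushchenko, V. Petrov, K. Lastochkin. Robust method to provide exponential convergence of model parameters solving LTI plant identification problem. arXiv preprint, 2020.
2. P. Ioannou, J. Sun. *Robust Adaptive Control*. Prentice Hall, 1996.
3. G. Kreisselmeier. Adaptive observers with exponential rate of convergence. *IEEE Trans. Automat. Control* 22, 1977.
4. S. B. Roy, S. Bhasin, I. N. Kar. Combined MRAC for unknown MIMO LTI systems with parameter convergence. *IEEE Trans. Automat. Control* 63, 2018.
5. P. Ioannou, C. R. Johnson. Reduced-order performance of parallel and series-parallel identifiers with weakly observable parasitics. *Automatica* 19, 1983.
6. T. Söderström, P. Stoica. On the stability of dynamic models obtained by least-squares identification. *IEEE Trans. Automat. Control* 26, 1981.
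7. C. T. Mullis, R. A. Roberts. The use of second-order information in the approximation of discrete-time linear systems. *IEEE Trans. Acoust. Speech Signal Process.* 24, 1976.
8. A. Yousuff, D. A. Wagie, R. E. Skelton. Linear system approximation via covariance equivalent realizations. *J. Math. Anal. Appl.* 106, 1985.
9. P. A. Regalia, M. Mboup. Undermodeled adaptive filtering: an a priori error bound for the Steiglitz–McBride method. *IEEE Trans. Circuits Syst. II* 43, 1996.
10. J. Li, Y. Lu, Y. Mo, J. Chen. Identification with orthogonal basis functions: convergence speed, asymptotic bias, and rate-optimal pole selection. arXiv:2512.21096.
11. B. Beckermann, J. Bisch, R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. arXiv:2106.05098.
12. J. C. Willems. Dissipative dynamical systems, Part II. *Arch. Rational Mech. Anal.* 45, 1972.
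13. B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
14. K. Tanaka, T. Okayama, M. Sugihara. An optimal approximation formula for functions with singularities. arXiv:1610.06844.
15. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.

## APPENDIX

**Notation.** Rescaling time, assume that $\beta=2$, and put $p=s-1$. A function in $L_2(0,\infty)$ is identified with its Laplace transform in the Hardy space $H^2$ of $\operatorname{Re}p>0$. The inner product is $\langle f,g\rangle=\frac1{2\pi}\int f(i\nu)\overline{g(i\nu)}\,d\nu$. The orthogonal projection onto $H^2$ is $P_+$, and $D=d/dt$.

Let $Y$, $Y_0$, $\hat Y$ be the transforms of $e^{-t}y$, $e^{-t}y_0$, $e^{-t}\hat y$. Put $\Delta=\|\hat Y-Y_0\|$ and $\epsilon=\|Y-Y_0\|$. Then

$$\|\hat y-y_0\|_\beta=\sqrt2\,\Delta,\qquad \|w\|_\beta=\sqrt2\,\epsilon.$$

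Introduce the monic polynomials $\ell(p)=\Lambda(p+1)$, $\ell^*(p)=(-1)^n\ell(-p)$, $r(p)=R(p+1)$, and the inner functions

$$b=\frac{\ell^*}{\ell},\qquad b_0=\frac{1-p}{1+p}.$$

A mode $x$ corresponds to the point $\xi=x+1$. Then $|b(\xi)|=|B(x)|$, and $v=\frac{\xi-1}{\xi+1}\xi^{-1/2}$ for real $x$.

The space $U$ becomes the space of strictly proper rational functions with denominator $(p+1)\ell$, which is $H^2\ominus b_0bH^2$. For a real inner function $\varphi$ one has $P_+[\bar\varphi/(p+\xi)]=\varphi(\xi)/(p+\xi)$. With $\varphi=b_0b$, this gives the distance formula stated at (10).

**Theorem 1 proof.**

*Step 1: elimination of the numerator.* The equation error is $\frac r\ell(Y-\hat Y)$, and $\frac r\ell\hat Y$ runs over $U$ as $Z$ varies. Put $F=P_+[\bar b_0Y]$. On the imaginary axis $\bar b\,r/\ell=r/\ell^*$, and this function is bounded and analytic in the left half-plane. Minimization over $Z$ therefore gives

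$$\frac r\ell(Y-\hat Y)=b_0b\psi,\qquad \psi=P_+\Big[\frac r{\ell^*}F\Big].$$

Hence, as meromorphic functions,

$$Y-\hat Y=b_0E,\qquad E=\frac{\ell^*}{r}\psi. \tag{A.1}$$

Let $z=P_+[F/\ell^*]$. On $t>0$,

$$\ell^*(D)z=F,\qquad r(D)z=\psi. \tag{A.2}$$

The function $y$ is bounded, and the filters $\bar b_0$ and $1/\ell^*$ are anticausal with exponentially decaying kernels. So $z,Dz,\dots,D^nz$ are $O(e^{-t})$. In particular, $\psi(p)$ is bounded in the right half-plane.

Minimization of $\|\psi\|$ over monic $r$ gives the normal equations

$$\psi\perp X,\qquad X=\operatorname{span}\{z,Dz,\dots,D^{n-1}z\}. \tag{A.3}$$

*Step 2: the energy inequality.* If the $n$ functions in (A.3) are dependent, differentiation shows that $D^nz\in X$. Then $\psi=0$ and $\hat y=y$, so all the error bounds of the paper hold. In this case the model, after cancellation of common factors, has no poles in $\operatorname{Re}s>0$, because $y$ is bounded.

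Now let these functions be independent. Let $P_X$ be the orthogonal projection onto $X$, and put $A=P_XD|_X$. By (A.3), $A$ acts on the polynomials in $D$ applied to $z$ as multiplication by $p$ modulo $r$. So its characteristic polynomial is $r$. For $f\in X$,

$$2\langle Af,f\rangle=2\int_0^\infty f\dot f\,dt=-(Lf)^2, \tag{A.4}$$

where $Lf$ is the value of $f$ at $t=0$. Thus $r$ has no zeros in $\operatorname{Re}p>0$, which is the statement about the poles.

Put $\hat z(t)=Le^{At}z$. Then $r(D)\hat z=0$. The derivatives of $\hat z$ and $z$ of orders $0,\dots,n-1$ agree at $t=0$, because $A^jz=D^jz$ for $j<n$. Let $\hat F=\ell^*(D)\hat z$. Transforming the equation $r(D)(z-\hat z)=\psi$, we obtain $F-\hat F=E$.

Moreover, $\ell^*(A)z=(\ell^*-r)(D)z=F-\psi=P_XF$, so $\hat F(t)=Le^{At}P_XF$. By (A.4),

$$\frac d{dt}\|e^{At}P_XF\|^2=-\hat F(t)^2.$$

Hence $\|\hat F\|\le\|F\|$. This means that $E\in H^2$ and

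$$\|E\|^2\le2\langle E,F\rangle. \tag{A.5}$$

*Step 3: conclusion.* The function $E/b=\ell\psi/r$ is analytic in the right half-plane, and $b$ is a finite Blaschke product. So $E\in bH^2$ and $b_0E\perp U$. For $f\in U$, (A.1) and (A.5) give

$$\|\hat Y-f\|^2=\|Y-f\|^2-2\langle E,F\rangle+\|E\|^2\le\|Y-f\|^2.$$

This proves part 1. Part 2 follows from

$$\|\hat y-y_0\|_\beta\le\|y-f\|_\beta+\|f-y_0\|_\beta\le\|w\|_\beta+2\|y_0-f\|_\beta.\qquad∎$$

**Theorem 2 proof.**

If $\psi=0$, then $\hat y=y$ and there is nothing to prove. Let $\psi\ne0$.

*Step 1: reduction to the values of $E$ at the modes.* Write $F=F_0+W$, where $F_0=P_+[\bar b_0Y_0]$ and $\|W\|\le\epsilon$. Since $b_0(1)=0$, formula (6) gives

$$F_0(p)=\int\frac{d\mu(\xi)}{p+\xi},\qquad d\mu=\frac{x}{x+2}\,d\sigma,\quad \xi=x+1.$$

By conjugate symmetry, $\langle f,F_0\rangle=\int f\,d\mu$ for all $f\in H^2$. From (A.1) and (A.5),

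$$\Delta^2=\|E\|^2-2\langle E,W\rangle+\epsilon^2\le2\int E\,d\mu+\epsilon^2. \tag{A.6}$$

*Step 2: elimination of the denominator.* Let $\chi(t)=\int_0^\infty\psi(\tau)z(\tau+t)\,d\tau$. This function and its first $n$ derivatives are $O(e^{-t})$. By (A.3), its derivatives of orders $0,\dots,n-1$ vanish at $t=0$.

By (A.2), $r(D)\chi$ is the autocorrelation of $\psi$, and $\ell^*(D)\chi$ is the cross-correlation of $\psi$ and $F$. No initial terms appear in their transforms, so

$$r\chi=\Phi,\qquad \ell^*\chi=P_+[\bar\psi F],\qquad\text{where}\quad \Phi(p)=\frac1{2\pi}\int\frac{|\psi(i\nu)|^2}{p-i\nu}\,d\nu.$$

Put $g=\ell\chi\in H^2$. We obtain two identities that do not contain $r$:

$$E\,\Phi=b\,\psi\,g,\qquad \langle f\psi,F\rangle=\langle f,bg\rangle\quad\text{for all }f\in H^2. \tag{A.7}$$

The function $h=\operatorname{Re}\Phi$ is positive and harmonic. For $\xi,\xi'$ in the right half-plane it has four properties.

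(a) $\|\psi/(p+\bar\xi)\|^2=h(\xi)/\operatorname{Re}\xi$. This is the real part of the formula for $\Phi$.

(b) $|\psi(\xi)|^2\le2h(\xi)$, because $\psi$ and $2h$ are the Poisson integrals of $\psi(i\nu)$ and $|\psi(i\nu)|^2$.

(c) $|\Phi(\xi)|/h(\xi)\le|\xi|/\operatorname{Re}\xi$. Indeed, $|\psi(i\nu)|^2$ is even, so the kernel in $\Phi(\xi)$ can be replaced by $1/(\xi+\nu^2/\xi)$. This number lies in the sector $|\arg(\cdot)|\le|\arg\xi|$.

(d) Harnack's inequality, with $\rho=|\xi'-\xi|/|\xi'+\bar\xi|$, gives

$$\frac{h(\xi')}{h(\xi)}\le\frac{1+\rho}{1-\rho}\le\frac4{1-\rho^2}=\frac{|\xi'+\bar\xi|^2}{\operatorname{Re}\xi\,\operatorname{Re}\xi'}.$$

*Step 3: a bound on the error through an auxiliary integral.* Define

$$J=\int\frac{|b(\xi)\psi(\xi)|}{\sqrt{h(\xi)\operatorname{Re}\xi}}\,d|\mu|(\xi).$$

It is finite by (b), since $\operatorname{Re}\xi\ge1$ on the support of $\mu$.

Take $f=b/(p+\bar\xi)$ in (A.7). The right side becomes $\overline{g(\xi)}$. Splitting $F=F_0+W$ and using (a) and then (d), we get

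$$|g(\xi)|\le\int\frac{|b(\xi')\psi(\xi')|}{|\xi'+\bar\xi|}\,d|\mu|(\xi')+\epsilon\sqrt{\frac{h(\xi)}{\operatorname{Re}\xi}}\le(J+\epsilon)\sqrt{\frac{h(\xi)}{\operatorname{Re}\xi}}.$$

The first identity in (A.7) gives $|E|\le|b\psi g|/h$. Hence $\int|E|\,d|\mu|\le J(J+\epsilon)$. By (A.6), $\Delta^2\le2J(J+\epsilon)+\epsilon^2$, and therefore

$$\Delta\le\sqrt2J+\epsilon,\qquad \|E\|\le\Delta+\epsilon\le\sqrt2J+2\epsilon. \tag{A.8}$$

*Step 4: a bound on the auxiliary integral through the error.* Let $k\in H^2$ have no zeros and be positive on $(0,\infty)$. Fix $\eta>0$ and $M'>M$. Let $\vartheta$ be the phase of

$$\frac{k\psi^2}{\Phi+\eta}\cdot\frac{d\mu}{d|\mu|},$$

and let $\vartheta=d\mu/d|\mu|$ at the zeros of $\psi$. The first factor is conjugate-symmetric and nonnegative on the real axis, so $\vartheta$ is admissible. Choose $c$ as in (7), regarded as a function of $\xi$, and put

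$$f=\frac{c\,k\,\psi}{\Phi+\eta}\in H^2.$$

By (b), $|f\psi|\le2M'|k|$. By (A.7) and $|\Phi|\le|\Phi+\eta|$, also $|fbg|\le M'|kE|$. Both inequalities pass to the boundary values. So (7) and (A.7) give

$$\int\frac{|k||\psi|^2}{|\Phi+\eta|}\,d|\mu|\le\operatorname{Re}\int f\psi\,d\mu=\operatorname{Re}\big(\langle f,bg\rangle-\langle f\psi,W\rangle\big)\le M'\|k\|\,(\|E\|+2\epsilon).$$

Letting $\eta\downarrow0$ and $M'\downarrow M$, we obtain

$$\int\frac{|k||\psi|^2}{|\Phi|}\,d|\mu|\le M\|k\|\,(\|E\|+2\epsilon). \tag{A.9}$$

The Cauchy–Schwarz inequality, (A.9) and (c) now yield

$$J^2\le Q\,(\|E\|+2\epsilon),\qquad Q=M\|k\|\int\frac{|b(\xi)|^2\,|\xi|}{|k(\xi)|\,(\operatorname{Re}\xi)^2}\,d|\mu|(\xi). \tag{A.10}$$

*Step 5: combination of the two bounds.* We may assume $Q<\infty$. By (A.8) and (A.10), $J^2\le\sqrt2QJ+4Q\epsilon$. Hence $J\le\sqrt2Q+2\sqrt{Q\epsilon}$, and (A.8) gives $\Delta\le(\sqrt{2Q}+\sqrt\epsilon)^2$. In the norm (5), this reads

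$$\|\hat y-y_0\|_\beta\le\Big(\sqrt{2q}+\sqrt{\|w\|_\beta}\Big)^2\qquad\text{for every }q\ge\sqrt2\,Q. \tag{A.11}$$

Take $k=1/(p+1)$, so that $\|k\|=1/\sqrt2$. Then

$$\sqrt2\,Q=M\int|B(x)|^2\frac{|x|\,|x+1|}{(1+\operatorname{Re}x)^2}\,d|\sigma|\le M\int|B(x)|^2\Big(\frac{|x|}{\operatorname{Re}x}\Big)^2d|\sigma|.$$

This proves (11). Inequality (12) follows from $M\le1$ and $(a+a')^2\le2a^2+2a'^2$. ∎

**Theorem 3 proof.**

*Part 1.* Write $\delta=\delta(\Lambda)<1$ and $\kappa=\delta^{-2}$. Use (A.10) with $k=[(p+1)(p+\kappa)]^{-1/2}$. Splitting the integral for $\|k\|^2$ at $|\nu|=1$ and $|\nu|=\kappa$ gives $\|k\|^2\le(2+\ln\kappa)/(\pi\kappa)$. Therefore

$$\sqrt2\,Q\le\sqrt{\frac{2(2+\ln\kappa)}\pi}\int B^2\,\frac{\xi-1}{\xi+1}\sqrt{\frac{\xi+1}\xi}\,\big(\xi^{-1/2}+\kappa^{-1/2}\big)\,d\sigma.$$

The integrand is at most $\sqrt2\,vB^2+\kappa^{-1/2}\le(\sqrt2+1)\delta$. Since $2(\sqrt2+1)/\sqrt\pi<3$, the claim follows from (A.11).

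*Part 2.* Choose $x_0,\dots,x_n\in S$ to maximize

$$\prod_jv(x_j)\prod_{i<j}\Big(\frac{\xi_i-\xi_j}{\xi_i+\xi_j}\Big)^2,\qquad \xi_j=x_j+1.$$

The maximum is attained because $v$ tends to zero at $0$ and at $\infty$. Put $\varphi_j(p)=\prod_{i\ne j}\frac{p-\xi_i}{p+\xi_i}$. This is the function $b$ of the filter $\prod_{i\ne j}(s+x_i)$. Maximality in the variable $x_j$ therefore gives

$$v(x_j)\varphi_j(\xi_j)^2=\sup_{x\in S}v(x)\varphi_j(x+1)^2\ge\delta_n. \tag{A.12}$$

Let $\sigma$ have the mass $1/(n+1)$ at each $x_j$. Consider any proper model of order at most $n$, in lowest terms, whose step response has a finite norm (5). Its shifted denominator $r$ is Hurwitz. The function $\hat F=P_+[\bar b_0\hat Y]$ is strictly proper with denominator $r$. So $\hat F$ is orthogonal to every $H^2$ function that vanishes, with multiplicity, at the zeros of $r(-p)$.

Let $f_j=\xi_j^{3/4}\varphi_j/(p+\xi_j)$. The vanishing requirement imposes at most $n$ real linear conditions. Hence it is met by some $f=\sum_j\gamma_jf_j$ with real $\gamma_j$ and $\sum_j\gamma_j^2=1$. Since $f_i(\xi_j)=0$ for $i\ne j$, (A.12) gives

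$$\langle f^2,F_0-\hat F\rangle=\int f^2d\mu=\frac1{4(n+1)}\sum_j\gamma_j^2\,v(x_j)\varphi_j(\xi_j)^2\ge\frac{\delta_n}{4(n+1)}.$$

In $L_4(d\nu/2\pi)$ we have $\|f_j\|_4^4=1/4$. So $\|f^2\|=\|f\|_4^2\le\frac12\big(\sum_j|\gamma_j|\big)^2\le\frac{n+1}2$, and

$$\|\hat y-y_0\|_\beta\ge\sqrt2\,\|F_0-\hat F\|\ge\frac{\delta_n}{\sqrt2\,(n+1)^2}.$$

For the second claim, take two plants that differ only in $d_0$, by $2\bar w$. Under the constant disturbances $\pm\bar w$ they give the same data. Any identifier errs by at least $\bar w$ on one of them.

*Part 3.* The upper bounds follow from two published results.

First, for $0<a<a'$ the Zolotarev points $\xi_1,\dots,\xi_n\in[a,a']$ satisfy (see [13])

$$\max_{a\le\xi\le a'}\prod_{j=1}^n\Big(\frac{\xi-\xi_j}{\xi+\xi_j}\Big)^2\le4\exp\Big(-\frac{\pi^2n}{\ln(4a'/a)}\Big). \tag{A.13}$$

Take $a=x_-+1$, $a'=x_++1$ and $\Lambda=\prod_j(s+\xi_j-1)$. This gives the upper bound in (15).

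Second, by the Ganelius theorem in the form of Jang and Haber [14, Theorem 2.6, with exponent $1/4$], there are $a_j\in(0,1)$ and an absolute constant $C_1$ such that

$$\max_{0\le\tau\le1}\tau^{1/4}\prod_{j=1}^n\Big|\frac{\tau-a_j}{\tau+a_j}\Big|\le C_1e^{-\pi\sqrt n/2}.$$

Put $\tau=1/\xi$ and $\xi_j=1/a_j$, square both sides, and use $v\le\xi^{-1/2}$. This gives the upper bound in (16).

The lower bounds follow by Newman's averaging argument [15]. For every $a>0$,

$$\int_0^\infty\ln\Big|\frac{\xi-a}{\xi+a}\Big|\frac{d\xi}\xi=-\frac{\pi^2}2,$$

and the integrand is negative. So the mean of $\ln B^2$ over $[x_-+1,x_++1]$ with respect to $d\xi/\xi$ is at least $-\pi^2n/\ln\varrho$. This proves the lower bound in (15).

On $[1,e^N]$, the factor $(\xi-1)/(\xi+1)$ of $v$ is treated in the same way. The mean of $\ln(vB^2)$ is then at least $-N/4-\pi^2(n+1)/N$. The choice $N=2\pi\sqrt{n+1}$ proves the lower bound in (16). ∎

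Finally, the mean of $\ln(v|B|)$ on $[1,e^N]$ is at least $-N/4-\pi^2(n+1)/(2N)$. The choice $N=\pi\sqrt{2(n+1)}$ gives the bound stated in Remark 4.
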